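\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\CMD}{C_{\mathrm{MD}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}

\title{Minimum Distance Fingerprinting Above Rate One Half for the Two-Pirate Averaging Attack}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study binary fingerprinting when two pirates average their copies, without added noise, and the distributor accuses a user whose fingerprint is nearest to the forgery. Lin, Shahmohammadi and El Gamal showed that the i.i.d.\ and random linear ensembles have capacity $1/2$ under this minimum distance decoder. To our knowledge, no higher rate was known for any code. We prove that rate $1/2+10^{-7}$ is achievable with exponentially small error, so the random coding bound is not the minimum distance capacity. The codes carry extra information in the Hamming weights of their blocks, which are placed at the five points of an acute set in $\mathbb{R}^3$. With ties broken uniformly at random, we also show that no linear or coset code exceeds rate $1/2$, and that the capacity over all codes is strictly below the joint decoding rate $3/4$. Every fixed rate below this capacity can be reached with quadratic time encoding and cubic time identification of both pirates. Under the marking assumption, our codes are randomized $2$-frameproof, and they improve the rate $1/2$ of Anthapadmanabhan and Barg.
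\end{abstract}

\section{Introduction}

A distributor who wants to trace illegal copies can hide a different binary word, called a \emph{fingerprint}, in the copy of each user \cite{BS}. The difficulty is that several users, the \emph{pirates}, may combine their copies. Two questions then arise: how many users can be served by fingerprints of length $n$, and how simple can the identification rule be? The simplest rule is the minimum distance (MD) decoder, which accuses a user whose fingerprint is closest to the forgery.

In the \emph{averaging attack}, the forgery is the mean of the pirates' fingerprints. Lin, Shahmohammadi and El Gamal \cite[Theorems 1 and 2]{LSE} showed that, for two pirates, the i.i.d.\ ensemble and the random linear ensemble both have capacity $1/2$ under MD decoding. The reason is that two random fingerprints differ in about half of their positions, and averaging erases these positions. Their converse concerns the two ensembles only. A decoder that searches over \emph{pairs} of users reaches $3/4$, half the sum capacity of the binary adder channel; see \cite{Moulin,HM} for the general theory of joint and single-user decoders. For the MD decoder, we know of no improvement on $1/2$.

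Our main result is that $1/2$ can be exceeded. If $\CMD$ denotes the largest rate of binary codes under MD decoding and the two-pirate averaging attack, with ties broken uniformly, then
\[
\frac12+10^{-7}<\CMD<\frac34 .
\]
The gain is numerically small, and we have not optimized it. Its significance is that the erasure channel does not give the true limit. Half of the positions are still erased, yet the surviving half excludes every innocent user in a code with exponentially more than $2^{n/2}$ words. No linear code can do this. Thus linearity does cost rate, although the two ensembles of \cite{LSE} have the same capacity.

The same problem arises under the \emph{marking assumption} of Boneh and Shaw \cite{BS}. MD decoding of an average is unambiguous exactly when the two pirates are unable to assemble the fingerprint of a third user. Anthapadmanabhan and Barg \cite{AB} introduced randomized frameproof codes, which have this property with high probability. They obtained rate $1/2$ for two pirates and left upper bounds open. Both of our bounds apply to their problem. In its zero-error version the probabilistic bound is about $0.2075$, and Randriambololona \cite{Ran} surpassed it using algebraic geometry codes. Our results do not improve the rate $1-H(1/4)$ obtained in \cite{LSE} for \emph{tracing} arbitrary forgeries under the marking assumption.

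Our method is random coding over a specially designed inner code. K\"orner and Marton \cite{KM} used this plan for perfect hashing. Our random coding step is a variant of the multi-letter bounds for erasures-only decoding \cite{CN,ACZ}. The new ingredient is the inner code. It is built on an \emph{acute set}, a set of points in which every triangle is acute. We use five points in $\mathbb{R}^3$; such sets go back to Danzer and Gr\"unbaum \cite{DG}. Erd\H{o}s and F\"uredi \cite{EF} obtained acute sets from random binary codes, whereas we go in the opposite direction. To obtain fast algorithms, we add an outer linear code in the manner of Forney \cite{Forney} and decode by solving linear equations, as in \cite{LSE}.

Section~\ref{sec:not} describes the model. Section~\ref{sec:avg} proves the main theorem and the two converses. Section~\ref{sec:mark} treats frameproof codes, Section~\ref{sec:alg} gives the polynomial time scheme, and Section~\ref{sec:con} concludes. Two elementary computations are in the appendices.

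\section{Notations and Problem Statement}\label{sec:not}

We write $\log$ for the binary logarithm and $\ln$ for the natural one. Entropies are in bits, $H(p)$ is the binary entropy function, and $p*q=p(1-q)+q(1-p)$.

A code of length $n$ for $M$ users is a map $f:\{1,\dots,M\}\to\{-1,+1\}^n$, and its rate is $(\log M)/n$. The map may depend on a random key held by the distributor. Two distinct users with fingerprints $\bx,\bx'$ produce the forgery $\by=(\bx+\bx')/2$. Their \emph{envelope} is
\[
E(\bx,\bx')=\{\bz\in\{-1,+1\}^n:\ z_i=x_i \text{ whenever } x_i=x_i'\}.
\]
For every $\bz\in\{-1,+1\}^n$,
\[
\|\by-\bz\|^2=|\{i:x_i\ne x_i'\}|+4\,|\{i:x_i=x_i'\ne z_i\}| .
\]
Hence the fingerprints nearest to $\by$ are exactly those in the envelope, that is, those that agree with all nonzero entries of $\by$. The MD decoder accuses a uniformly chosen user whose fingerprint lies there.

A pair of users is \emph{framing} if its envelope contains the fingerprint of a third user. Let $P_f$ be the probability, over the key and a uniformly chosen pair, that the pair is framing. The misidentification probability $P_m$ of the MD decoder satisfies
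\[
P_f/3\le P_m\le P_f ,
\]
so we work with $P_f$. The upper bound, and with it all of our achievability results, holds for any rule of breaking ties.

We shall use two simple reductions. Keeping a uniformly random subset of the users, of any prescribed size at least two, does not increase $P_f$. Also, some value of the key gives a deterministic code whose $P_f$ is at most the average.

\section{The Averaging Attack}\label{sec:avg}

The following definition places no restriction on the code ensemble.

\begin{definition}
A rate $R$ is \emph{MD-achievable} if, for all large $n$, there are codes of length $n$ with $M\ge 2^{nR}$ such that $P_f\to0$. The supremum of these rates is $\CMD$.
\end{definition}

Theorem~\ref{thm:alg} will show that $\CMD$ is unchanged if $P_f$ is required to decay exponentially, as it is in \cite{LSE}.

\begin{theorem}\label{thm:main}
Let $0<R\le \frac12+1.09\cdot10^{-7}$. There is $\theta>0$ such that, for all large $n$, there is a randomized binary code of length $n$ with $\lceil 2^{nR}\rceil$ users in which each pair is framing with probability at most $e^{-\theta n}$. In particular, $\CMD>\frac12+10^{-7}$ for the two-pirate averaging attack.
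\end{theorem}

We first describe the inner code. Let $\mathcal S\subset\mathbb{R}^3$ consist of the five points
\[
v_1=(4,-2,-2),\quad v_2=(-2,4,-2),\quad v_3=(-2,-2,4),\quad \pm w=\pm\left(\tfrac52,\tfrac52,\tfrac52\right).
\]
They are the vertices of a triangular bipyramid. If $a$ is uniform on $\mathcal S$, then for $j=1,2,3$,
\begin{equation}\label{eq:mom}
\Ex a_j=0,\qquad \Ex a_j^2=7.3,\qquad \Ex a_j^4=73.225 .
\end{equation}
Put $m=40000$ and $N=3m$, and divide a word of length $N$ into three blocks of length $m$. For $a\in\mathcal S$, let $A_a$ be the set of words in $\{-1,+1\}^N$ whose $j$th block has sum $a_j\sqrt m=200a_j$ for each $j$. These sums are even integers, so the five sets are nonempty. They are disjoint, and we call their union $A$. The random word $X$ is obtained by choosing $a$ uniformly from $\mathcal S$ and then a word uniformly from $A_a$.

\begin{proposition}\label{prop:J}
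Let $X'$ be an independent copy of $X$, and put
\[
\Lambda=\Ex\log|A\cap E(X,X')|,\qquad J=H(X)-\Lambda .
\]
Then $J\ge N/2+0.0091/\ln2$. In particular, $J/N>\frac12+1.09\cdot10^{-7}$.
\end{proposition}

We deduce the theorem first and then prove the proposition.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Choose $\epsilon>0$ with $NR<J-2\epsilon$, and let $L=\lfloor n/N\rfloor$. Let $P^L$ be the law of $L$ independent copies of $X$, and put
\[
T=\{\bz\in A^L:\ P^L(\bz)\le 2^{-L(H(X)-\epsilon)}\}.
\]
By the law of large numbers, $P^L(T)\ge1/2$ for large $L$.

\noindent\textbf{Encoder:} Draw the fingerprints independently from $P^L$ conditioned on $T$. Fill the remaining $n-NL$ positions with $+1$; we ignore them below.

\noindent\textbf{Decoder:} Use the MD decoder.

\noindent\textbf{Achievability:} Fix two users, and let $\bx_\ell,\bx'_\ell$, $1\le\ell\le L$, be the inner words of their fingerprints. Then
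\[
\log|A^L\cap E(\bx,\bx')|=\sum_{\ell=1}^L\log|A\cap E(\bx_\ell,\bx'_\ell)| .
\]
Under $P^L\times P^L$ the summands are independent, lie in $[0,N]$, and have mean $\Lambda$. Conditioning both words on $T$ multiplies probabilities by at most $4$. By Hoeffding's inequality \cite{Hoe}, the sum therefore exceeds $L(\Lambda+\epsilon)$ with probability at most $4e^{-2L\epsilon^2/N^2}$.

Any other fingerprint is independent of these two, lies in $A^L$, and takes each value with probability at most $2\cdot2^{-L(H(X)-\epsilon)}$. Hence the pair is framing with probability at most
\[
4e^{-2L\epsilon^2/N^2}+2\lceil2^{nR}\rceil\,2^{-L(J-2\epsilon)} .
\]
Both terms decay exponentially in $n$.
\end{IEEEproof}

The source of the gain can be described informally. A single biased bit in place of $X$ would give $J=H(p)-2p(1-p)\le1/2$, so longer inner words are needed. Prescribing the sum of a block lowers $J$ by about half a bit. Indeed, the constraint removes about $\frac12\log(\pi m/2)$ bits from $H(X)$, but only about $\frac12\log(\pi m/4)$ bits from $\Lambda$, because only half of the block is free in the envelope. In return, the choice of $a$ adds $\log5$ bits to $H(X)$.

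Now suppose that the pirates hold words of $A_a$ and $A_b$. The number of words of $A_c$ in their envelope decays like a Gaussian function of the distance from $c$ to $(a+b)/2$. Since $\mathcal S$ is acute, every third point is farther from this midpoint than $a$ and $b$ are. So the classes $A_a$ and $A_b$ account for nearly the whole count, and only one of the $\log 5$ bits is lost when $a\ne b$. Apart from small corrections, the balance is
\[
\log5-\frac45-\frac32=0.0219\ldots>0 .
\]

For the proof we need acuteness in a form that survives a small stretching of the axes. The next lemma is checked in Appendix~\ref{app:acute}.

\begin{lemma}\label{lem:acute}
For $a,b\in\mathcal S$, let
\[
\zeta(a,b)=\max_{\kappa\in[0.95,\,1.06]^3}\ \ln\sum_{c\in\mathcal S}\exp\Big(-\sum_{j=1}^3\kappa_j(c_j-a_j)(c_j-b_j)\Big).
\]
Then $\zeta(a,b)\ge0$. For independent uniform $a,b$, we have $\Ex\zeta(a,b)\le\frac45\ln2+0.0026$.
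\end{lemma}

We also need Stirling's formula with explicit errors; see Appendix~\ref{app:bin}.

\begin{lemma}\label{lem:bin}
Let $B(k,r)$ be the number of words in $\{-1,+1\}^k$ with sum $r$. Suppose that $|r|<k$, and put $\rho=r/k$. Then
\begin{equation}\label{eq:up}
\ln B(k,r)\le k\ln2+\frac12\ln\frac{2}{\pi k}-\frac{r^2}{2k}+\frac{\rho^2}{2(1-\rho^2)} .
\end{equation}
If moreover $r\equiv k\pmod 2$, then
\begin{equation}\label{eq:low}
\ln B(k,r)\ge k\ln2+\frac12\ln\frac{2}{\pi k}-\frac{r^2}{2k}-\frac{1}{1-\rho^2}\Big(\frac{k\rho^4}{12}+\frac1{3k}\Big).
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:J}]
Let $a$ and $b$ be the points of $\mathcal S$ used to generate $X$ and $X'$.

\emph{Step 1: the entropy.} We have $H(X)\ln2=\ln5+\sum_j\Ex\ln B(m,a_j\sqrt m)$. Apply \eqref{eq:low} with $\rho^2=a_j^2/m\le0.0004$. By \eqref{eq:mom}, the terms $r^2/(2k)$ have total mean $3\cdot7.3/2=10.95$. The error terms have total mean at most
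\[
\frac{3\,(73.225/12+1/3)}{0.9996\,m}<0.0005 .
\]
Therefore
\begin{equation}\label{eq:H}
H(X)\ln2\ \ge\ \ln5+N\ln2+\frac32\ln\frac{2}{\pi m}-10.95-0.0005 .
\end{equation}

\emph{Step 2: the erased positions.} Let $\Delta_j$ be the number of positions of block $j$ in which $X$ and $X'$ differ, and let $\Delta=\Delta_1+\Delta_2+\Delta_3$. Write $\Delta_j=\frac m2(1+\tau_j)$. Then $|\tau_j|\le1$, and
\[
\tau_j=-\frac1m\sum_{i\in\text{block }j}X_iX_i' .
\]
Given $a$, each entry of block $j$ of $X$ has mean $a_j/\sqrt m$. Hence $\Ex[\tau_j\mid a,b]=-a_jb_j/m$. Put $h_j=(a_j-b_j)/2$. From \eqref{eq:mom} we obtain
\begin{equation}\label{eq:tau1}
\Ex\tau_j=0,\qquad \Ex h_j^2=3.65,\qquad \Ex[\tau_jh_j^2]=\frac{7.3^2}{2m}=\frac{26.645}{m}.
\end{equation}
In particular, $\Ex\Delta=N/2$. The sum of a block has second moment $7.3m$, so $\Ex X_iX_{i'}=6.3/(m-1)$ for distinct positions in one block. Thus
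\begin{equation}\label{eq:tau2}
\Ex\tau_j^2=\frac1{m^2}\sum_{i,i'\in\text{block }j}(\Ex X_iX_{i'})^2=\frac1m+\frac{6.3^2}{m(m-1)}<\frac{1.01}{m}.
\end{equation}

Let $\mathcal G$ be the event that $|\tau_j|\le0.05$ for all $j$. Condition on $X$ and $b$, and let $\sigma$ be the sum of $X'_i$ over the positions of block $j$ where $X_i=1$. This is a sum of at most $20400$ signs sampled without replacement. We have $-m\tau_j=2\sigma-b_j\sqrt m$, and the conditional mean of this quantity is $a_jb_j\in[-16,16]$. So $|\tau_j|>0.05$ forces $\sigma$ to deviate from its conditional mean by more than $992$. Hoeffding's inequality, which also holds for sampling without replacement \cite[Section 6]{Hoe}, gives
\begin{equation}\label{eq:bad}
\Pr(\mathcal G^c)\le 6\exp\Big(-\frac{992^2}{2\cdot20400}\Big)<10^{-9}.
\end{equation}

\emph{Step 3: the words in the envelope.} In block $j$, the entries on which $X$ and $X'$ agree have sum $\sqrt m\,(a_j+b_j)/2$. Fix $c\in\mathcal S$ and put $g_j=c_j-(a_j+b_j)/2$, so that $|g_j|\le6.5$. Then
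\[
|A_c\cap E(X,X')|=\prod_{j=1}^3B(\Delta_j,g_j\sqrt m).
\]
On $\mathcal G$, apply \eqref{eq:up} to each factor. Here $r^2/(2k)=g_j^2/(1+\tau_j)$, and
\[
\rho^2=\frac{4g_j^2}{m(1+\tau_j)^2}\le\frac{4.44\,g_j^2}{m}<0.005 .
\]
So the last term of \eqref{eq:up} is at most $3g_j^2/m$. Put
\[
\kappa_j=\frac1{1+\tau_j}-\frac3m ,
\]
which lies in $[0.95,1.06]$ on $\mathcal G$. We obtain
\[
\ln|A_c\cap E(X,X')|\le\Delta\ln2+\frac32\ln\frac4{\pi m}-\frac12\sum_j\ln(1+\tau_j)-\sum_j\kappa_jg_j^2 .
\]
Substitute $g_j^2=h_j^2+(c_j-a_j)(c_j-b_j)$, exponentiate, and sum over $c$. On $\mathcal G$ we also have $\ln(1+\tau_j)\ge\tau_j-\tau_j^2$ and $\kappa_j\ge1-\tau_j-3/m$. It follows that, on $\mathcal G$,
\begin{equation}\label{eq:F}
\ln|A\cap E(X,X')|-\Delta\ln2\le F,
\end{equation}
where
\[
F=\frac32\ln\frac4{\pi m}+\sum_{j=1}^3\Big[\frac{\tau_j^2-\tau_j}{2}-\Big(1-\tau_j-\frac3m\Big)h_j^2\Big]+\zeta(a,b).
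\]
The left side of \eqref{eq:F} is never positive, since the envelope has $2^\Delta$ elements. Moreover, $|\tau_j|\le1$ and $\sum_jh_j^2\le75/4$, so that always $F\ge-16-\frac38-\frac{75}2>-60$. Thus \eqref{eq:F} holds outside $\mathcal G$ as well if $60$ is added to its right side.

\emph{Step 4: the balance.} By \eqref{eq:tau1} and \eqref{eq:tau2}, the sum over $j$ in $F$ has mean at most
\[
-10.95+\frac{3\,(0.505+26.645+10.95)}{m}<-10.95+0.00286 .
\]
Together with \eqref{eq:bad} and Lemma~\ref{lem:acute}, this gives
\[
\Lambda\ln2\le\frac N2\ln2+\frac32\ln\frac4{\pi m}-10.95+0.0029+\frac45\ln2+0.0026 .
\]
Subtracting from \eqref{eq:H}, we find
\[
\Big(J-\frac N2\Big)\ln2\ \ge\ \ln5-\frac{23}{10}\ln2-0.0060\ >\ 0.0091,
\]
because $\ln5-2.3\ln2=0.015199\ldots$. Finally, $0.0091/(120000\ln2)>1.09\cdot10^{-7}$.
\end{IEEEproof}

We turn to converses. The first shows that Theorem~\ref{thm:main} needs nonlinear codes. It extends the converse for the random linear ensemble in \cite{LSE} to all linear and coset codes. The proof is the usual dimension count for minimal vectors \cite{AsB}, whose connection with framing was noted in \cite{AB}. We identify $\{-1,+1\}$ with $\mathbb F_2$.

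\begin{proposition}\label{prop:lin}
Suppose that the users are the vectors $\bu\in\mathbb F_2^K$, $K\ge2$, and that their fingerprints are $\bu G+\mathbf g$. For any distribution of the key $(G,\mathbf g)$,
\[
P_f\ge1-\frac{n}{2(K-1)} .
\]
Hence such codes achieve no rate above $1/2$.
\end{proposition}

\begin{IEEEproof}
Fix the key. Let $\alpha$ count the nonzero columns of $G$ at which the two pirates' fingerprints agree. The difference of their messages is a uniform nonzero vector, so $\Ex\alpha\le n/2$. The users whose fingerprints lie in the envelope are the solutions of a consistent system of $\alpha$ linear equations. If $\alpha\le K-2$, there are at least four of them. Markov's inequality gives $\Pr(\alpha\ge K-1)\le n/(2(K-1))$.
\end{IEEEproof}

The second converse shows that no code makes the MD decoder as good as a joint decoder.

\begin{theorem}\label{thm:conv}
For the two-pirate averaging attack, $\CMD<3/4$.
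\end{theorem}

\begin{IEEEproof}
Suppose that $\CMD\ge3/4$. By the reductions of Section~\ref{sec:not}, there is a sequence of deterministic codes with $n\to\infty$, $\log M=(3/4+o(1))n$ and $P_f\to0$. Let $U,U'$ be independent uniform users. In this proof $X,X'$ denote their fingerprints.

Fix $\beta\in[0,1/2)$. Form a word $W$ by treating the positions independently as follows. If $X_i=X'_i$, set $W_i=X_i$. Otherwise, set $W_i=X_i$ with probability $\beta/(1-\beta)$ and $W_i=0$ with the remaining probability.

Every word that agrees with the nonzero entries of $W$ lies in $E(X,X')$. Hence $W$ determines a list of users that contains $U$ and has at most two members, except with probability at most $P_f+1/M$. It follows that
\[
H(U\mid W)\le2+(P_f+1/M)\log M=o(n).
\]
Since $I(U;W)\le I(X;W)\le H(X)\le\log M$, both $I(X;W)$ and $H(X)=H(X')$ equal $(3/4+o(1))n$. By the chain rule and the independence of $X$ and $X'$,
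\begin{equation}\label{eq:chain}
I(X;W)+H(X')=I(X,X';W)+H(X'\mid X,W).
\end{equation}

Let $S,S'$ be independent signs with $\Pr(S=1)=p$ and $\Pr(S'=1)=q$. Let $V$ be formed from them by the rule that defines $W_i$. The functions
\[
\Phi(p,q)=I(S,S';V),\qquad \Psi(p,q)=H(S'\mid S,V)
\]
are continuous on $[0,1]^2$. Put $p_i=\Pr(X_i=1)$ and $q_i=\Pr(X'_i=1\mid X'_1,\dots,X'_{i-1})$. The channel from $(X,X')$ to $W$ is memoryless, and conditioning reduces entropy. So \eqref{eq:chain} gives
\begin{equation}\label{eq:single}
\frac32-o(1)\le\frac1n\sum_{i=1}^n\big[\Phi(p_i,p_i)+\Ex\Psi(p_i,q_i)\big].
\end{equation}

First take $\beta=0$. Then $\Psi=0$, and the inequality $H(p)\le1-2(p-\frac12)^2$ gives
\[
\Phi(p,p)=2H(p)-2p(1-p)\le\tfrac32-2(p-\tfrac12)^2 .
\]
Thus $\frac1n\sum_i(p_i-\frac12)^2\to0$. The $p_i$ do not depend on $\beta$. By uniform continuity, \eqref{eq:single} therefore remains true, for every fixed $\beta$, when each $p_i$ is replaced by $1/2$.

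Let $p=1/2$. The event $V\ne0$ has probability $\gamma=1/(2(1-\beta))$ and is independent of $S'$. Given this event, $S$ is the output of a binary symmetric channel with input $S'$ and crossover probability $\beta$. Given $V=0$, we have $S'=-S$. Consequently
\[
\Psi(\tfrac12,q)=\gamma\,[H(q)+H(\beta)-H(q*\beta)],
\]
and
\[
\Phi(\tfrac12,\tfrac12)=I(S;V)+I(S';V\mid S)=\gamma+1-\gamma H(\beta).
\]
We have $\frac1n\sum_i\Ex H(q_i)=H(X')/n\to3/4$. Let $q_0\in(0,1/2)$ satisfy $H(q_0)=3/4$. Wyner and Ziv \cite{WZ} proved that $s\mapsto H(H^{-1}(s)*\beta)$ is convex on $[0,1]$, where $H^{-1}$ takes values in $[0,1/2]$. By Jensen's inequality,
\[
\frac1n\sum_i\Ex H(q_i*\beta)\ge H(q_0*\beta)-o(1).
\]
In the limit, \eqref{eq:single} gives $\frac32\le1+\gamma\,[\frac74-H(q_0*\beta)]$. Equivalently,
\[
H(q_0*\beta)\le\tfrac34+\beta\qquad\text{for all }\beta\in[0,\tfrac12).
\]
The two sides agree at $\beta=0$. Comparing their derivatives there, we obtain
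\[
(1-2q_0)\log\frac{1-q_0}{q_0}\le1 .
\]
But $H(0.22)>3/4$, so $q_0<0.22$, and the left side exceeds $0.56\log(78/22)>1.02$. This is a contradiction.
\end{IEEEproof}

\section{The Marking Assumption}\label{sec:mark}

Under the marking assumption, a coalition can produce any word of its envelope. Following \cite{AB}, a randomized code is \emph{$2$-frameproof with $\varepsilon$-error} if, for each coalition of at most two users, the envelope contains the fingerprint of an outside user with probability at most $\varepsilon$. Theorems 3.1 and 4.1 of \cite{AB} give such binary codes, with exponentially small $\varepsilon$, at all rates below $1/2$.

\begin{corollary}
There are binary randomized $2$-frameproof codes of rate at least $\frac12+10^{-7}$ whose error decays exponentially in the length. The supremum of the rates achievable by binary randomized $2$-frameproof codes with vanishing error is strictly less than $3/4$.
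\end{corollary}

\begin{IEEEproof}
Theorem~\ref{thm:main} handles coalitions of size two. For a single user $u$, fix two other users $u'$ and $u''$. If someone shares the fingerprint of $u$, then at least one of $\{u,u'\}$ and $\{u,u''\}$ is framing. This has probability at most $2e^{-\theta n}$. Conversely, a code with $\varepsilon$-error has $P_f\le\varepsilon$, so Theorem~\ref{thm:conv} applies.
\end{IEEEproof}

\section{Polynomial Time Identification}\label{sec:alg}

The codebook of Theorem~\ref{thm:main} has exponential size, and Proposition~\ref{prop:lin} prevents us from replacing it by a linear code. It is enough, however, to confine the nonlinearity to blocks of constant length.

\begin{theorem}\label{thm:alg}
Fix $0<R<\CMD$, for example $R=\frac12+10^{-7}$. For all large $n$ there is a randomized binary code of length $n$ and rate at least $R$, with a key of $O(n^2)$ bits and encoding time $O(n^2)$, that has the following property. For each pair of users, except with probability $e^{-\Omega(n)}$, the pair is not framing and an algorithm running in time $O(n^3)$ recovers both users from their average. The implied constants depend on $R$.
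\end{theorem}

\begin{IEEEproof}
Choose $R'\in(R,\CMD)$ and $\epsilon>0$ with $3\epsilon<1-R/R'$. By the reductions of Section~\ref{sec:not}, there is a deterministic code $\varphi:\mathbb F_2^r\to\{-1,+1\}^k$ with
\[
r/k\ge R',\qquad 1/r\le\epsilon,\qquad P_f+2^{-r}\le\epsilon .
\]
Fix it, independently of $n$. Let $L=\lfloor n/k\rfloor$ and $K=\lceil nR\rceil$.

\noindent\textbf{Encoder:} The key consists of a uniform binary $K\times rL$ matrix $G$ and an independent uniform vector $\mathbf g\in\mathbb F_2^{rL}$. For the user $\bu\in\mathbb F_2^K$, divide $\bu G+\mathbf g$ into $L$ symbols of $r$ bits and apply $\varphi$ to each. Fill any remaining positions with $+1$.

\noindent\textbf{Decoder:} For each $\ell\le L$, list the symbols $s$ for which $\varphi(s)$ agrees with the nonzero entries of the $\ell$th block of $\by$. Let $V_\ell\subseteq\mathbb F_2^r$ be the affine hull of this list. Solve the linear system
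\begin{equation}\label{eq:sys}
\bu G+\mathbf g\in V_1\times\dots\times V_L .
\end{equation}
If it has exactly two solutions, output them; otherwise declare failure. The lists take time $O(n)$, and Gaussian elimination takes time $O(n^3)$.

\noindent\textbf{Achievability:} Every user whose fingerprint lies in the envelope solves \eqref{eq:sys}. In particular, both pirates do. It remains to bound the probability of a third solution.

For any three distinct users, the vectors $(\bu,1)$ are linearly independent over $\mathbb F_2$. Their three words $\bu G+\mathbf g$ are therefore independent and uniform. Call a block \emph{bad} if the two pirates' symbols in it are equal or form a framing pair of $\varphi$. Blocks are bad independently, each with probability at most $\epsilon$. Except with probability at most $e^{-2\epsilon^2L}$, there are at most $2\epsilon L$ bad blocks.

In every other block the list has two elements, so $\dim V_\ell=1$. Outside the exceptional event, then,
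\[
\sum_\ell\dim V_\ell\le L+2\epsilon rL\le3\epsilon rL .
\]
The sets $V_\ell$ depend only on the pirates' words. Given these words, a fixed innocent user solves \eqref{eq:sys} with probability at most $2^{-(1-3\epsilon)rL}$. Since $K\le(R/R')rL+O(1)$, the probability of a third solution is at most
\[
e^{-2\epsilon^2L}+2^{-(1-3\epsilon-R/R')rL+O(1)}=e^{-\Omega(n)} .
\]
\end{IEEEproof}

For rates above $1/2$, the inner code supplied by Theorem~\ref{thm:main} is very long. Theorem~\ref{thm:alg} is therefore an asymptotic statement, and its constants are far too large for practical use.

\section{Conclusion}\label{sec:con}

For two pirates who average their binary fingerprints, the capacity of MD decoding lies strictly between the random coding rate $1/2$ and the joint decoding rate $3/4$. Linear codes stop at $1/2$, but a linear outer code with a fixed nonlinear inner code reaches every rate below the capacity in polynomial time. The exact value of $\CMD$ remains open. Gerencs\'er and Harangi \cite{GH} constructed acute sets of $2^{d-1}+1$ points in $\mathbb R^d$. Larger acute sets may improve our constant, although angles close to a right angle require longer blocks. We also do not know whether MD decoding can trace two pirates at a rate above $1-H(1/4)$ under the marking assumption.

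\appendices

\section{Proof of Lemma~\ref{lem:acute}}\label{app:acute}

Write $Q=\sum_j\kappa_j(c_j-a_j)(c_j-b_j)$. For $c\in\{a,b\}$ we have $Q=0$, which shows that $\zeta\ge0$. Up to permutations of the coordinates, the table lists all cases in which $a,b,c$ are distinct. Its last column is obtained by giving weight $0.95$ to positive products and weight $1.06$ to negative ones.
\[
\begin{array}{c|c|c|c}
\{a,b\}&c&\big((c_j-a_j)(c_j-b_j)\big)_{j=1,2,3}&Q\ge\\ \hline
\{v_1,v_2\}&w&(-6.75,\,-6.75,\,20.25)&4.9\\
\{v_1,v_2\}&-w&(3.25,\,3.25,\,0.25)&6.4\\
\{w,-w\}&v_1&(9.75,\,-2.25,\,-2.25)&4.4\\
\{v_1,v_2\}&v_3&(0,\,0,\,36)&33\\
\{v_1,w\}&v_2&(27,\,9,\,0)&33\\
\{v_1,w\}&-w&(32.5,\,2.5,\,2.5)&33\\
\{v_1,-w\}&v_2&(-3,\,39,\,0)&33\\
\{v_1,-w\}&w&(-7.5,\,22.5,\,22.5)&33
\end{array}
\]
If $a=b\ne c$, then $Q\ge0.95\|c-a\|^2\ge0.95\cdot42.75>33$.

Of the $25$ ordered pairs $(a,b)$, twenty have $a\ne b$. Six of these consist of two of the points $v_i$. Two consist of $w$ and $-w$, and for each of them there are three choices of $c$. Using $\ln(2+s)\le\ln2+s/2$ for $a\ne b$ and $\ln(1+s)\le s$ for $a=b$, we get
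\[
\Ex\zeta\le\frac45\ln2+\frac6{25}\cdot\frac{e^{-4.9}+e^{-6.4}}2+\frac2{25}\cdot\frac{3e^{-4.4}}2+4e^{-33}.
\]
The last three terms add up to $0.00256\ldots<0.0026$.

\section{Proof of Lemma~\ref{lem:bin}}\label{app:bin}

If $k_\pm=(k\pm r)/2$ are not integers, then $B(k,r)=0$ and \eqref{eq:up} is trivial. Otherwise $1\le k_\pm\le k-1$ and $B(k,r)=k!/(k_+!\,k_-!)$. Robbins \cite{Rob} showed that, for every integer $s\ge1$,
\[
s!=\sqrt{2\pi s}\,(s/e)^se^{\lambda_s},\qquad \frac1{12s+1}<\lambda_s<\frac1{12s}.
\]
Hence
\[
\ln B(k,r)=k\ln2+\frac12\ln\frac2{\pi k}-kD(\rho)-\frac12\ln(1-\rho^2)+\lambda,
\]
where $D(\rho)=\sum_{i\ge1}\rho^{2i}/(2i(2i-1))$ and $\lambda=\lambda_k-\lambda_{k_+}-\lambda_{k_-}$. Both claims follow from the bounds
\[
\frac{\rho^2}2\le D(\rho)\le\frac{\rho^2}2+\frac{\rho^4}{12(1-\rho^2)},\qquad
0\le-\ln(1-\rho^2)\le\frac{\rho^2}{1-\rho^2},
\]
and
\[
-\frac1{3k(1-\rho^2)}=-\frac1{12k_+}-\frac1{12k_-}<\lambda<0 .
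\]

\begin{thebibliography}{99}

\bibitem{BS} D. Boneh and J. Shaw, ``Collusion-secure fingerprinting for digital data,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, pp. 1897--1905, 1998.

\bibitem{LSE} S.-C. Lin, M. Shahmohammadi and H. El Gamal, ``Fingerprinting with minimum distance decoding,'' arXiv:0710.2705, 2007.

\bibitem{Moulin} P. Moulin, ``Universal fingerprinting: capacity and random-coding exponents,'' arXiv:0801.3837, 2008.

\bibitem{HM} Y.-W. Huang and P. Moulin, ``On the saddle-point solution and the large-coalition asymptotics of fingerprinting games,'' arXiv:1011.1261, 2010.

\bibitem{AB} N. P. Anthapadmanabhan and A. Barg, ``Randomized frameproof codes: fingerprinting plus validation minus tracing,'' arXiv:0802.3419, 2008.

\bibitem{Ran} H. Randriambololona, ``$(2,1)$-separating systems beyond the probabilistic bound,'' arXiv:1010.5764, 2010.

\bibitem{KM} J. K\"orner and K. Marton, ``New bounds for perfect hashing via information theory,'' \emph{European J. Combin.}, vol. 9, pp. 523--530, 1988.

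\bibitem{CN} I. Csisz\'ar and P. Narayan, ``Channel capacity for a given decoding metric,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, pp. 35--43, 1995.

\bibitem{ACZ} R. Ahlswede, N. Cai and Z. Zhang, ``Erasure, list, and detection zero-error capacities for low noise and a relation to identification,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, pp. 55--62, 1996.

\bibitem{DG} L. Danzer and B. Gr\"unbaum, ``\"Uber zwei Probleme bez\"uglich konvexer K\"orper von P. Erd\H{o}s und von V. L. Klee,'' \emph{Math. Z.}, vol. 79, pp. 95--99, 1962.

\bibitem{EF} P. Erd\H{o}s and Z. F\"uredi, ``The greatest angle among $n$ points in the $d$-dimensional Euclidean space,'' \emph{Ann. Discrete Math.}, vol. 17, pp. 275--283, 1983.

\bibitem{Forney} G. D. Forney, Jr., \emph{Concatenated Codes}. MIT Press, 1966.

\bibitem{Hoe} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, pp. 13--30, 1963.

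\bibitem{AsB} A. Ashikhmin and A. Barg, ``Minimal vectors in linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, pp. 2010--2017, 1998.

\bibitem{WZ} A. D. Wyner and J. Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, pp. 769--772, 1973.

\bibitem{GH} B. Gerencs\'er and V. Harangi, ``Acute sets of exponentially optimal size,'' arXiv:1709.03411, 2017.

\bibitem{Rob} H. Robbins, ``A remark on Stirling's formula,'' \emph{Amer. Math. Monthly}, vol. 62, pp. 26--29, 1955.

\end{thebibliography}

\end{document}
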